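# Optimal Online Regression against Changing Predictors of Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm KAARCh of Busuttil and Kalnishkan competes under the square loss with decision rules that drift in a reproducing kernel Hilbert space. Its bound, like the path-length bounds proved since, uses the sizes of the changes and ignores their directions. We determine the best regret that can be guaranteed for all bounded kernels, as an explicit function of the singular spectrum of the changing predictor. For every spectrum, of any rank, the upper and lower bounds agree up to absolute constants, and one polynomial-time algorithm attains them without knowing the spectrum. A second algorithm extends the KAARCh bound to changing combinations of any number of unknown rules. Up to logarithms, it pays for each rule once and tracks all the coefficients at the scalar rate. Both algorithms can beat every bound based on sizes alone by a power of the number of trials.

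## 1 Introduction

In online regression a learner is shown a signal $\mathbf x_t$, issues a prediction, and pays its squared distance from the outcome $y_t$. The regret against an expert is the learner's total loss over $T$ trials minus the expert's. Our experts change with time: on trial $t$ they apply the rule $u_t=D_1+\dots+D_t$, where the $D_t$ belong to a reproducing kernel Hilbert space (RKHS).

In [1], Busuttil and Kalnishkan merge these experts with the Aggregating Algorithm (AA) [2]. Their main theorem bounds the regret of the resulting algorithm, KAARCh, by $\sum_ta_t\|D_t\|^2$ plus a log-determinant. For an arbitrary bounded kernel this gives $O(\|D_1\|\sqrt T+T\sqrt s)$, where $s=\sum_{t\ge2}\|D_t\|^2$.

The problem goes back to [4], and sharper bounds in terms of $s$ are known in finite dimension [5, 6]. Most later work assumes $\|u_t\|\le1$ and uses the path length $P_2=\sum_{t\ge2}\|D_t\|$. The dimension-free rate is $\sqrt{T(1+P_2)}$ [7]. In dimension $n$, the work in [8–10] led to the rate $\widetilde O(n+n^{1/3}T^{1/3}P_2^{2/3})$ of Li et al. [11], which holds for exp-concave losses in general. Particular kernels are treated in [12]. In their Euclidean forms, these rates depend on the expert only through the numbers $\|u_t\|$ and $\|D_t\|$. The rates of [7, 11] are minimax on those terms (the latter up to logarithms), so a substantial improvement has to use more information.

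We strengthen the main theorem of [1] in two ways. The first uses the square roots $w_1\ge w_2\ge\dots$ of the eigenvalues of $\sum_tu_tu_t'+(T/m)^2\sum_{t\ge2}D_tD_t'$, where $T/m$ is a time scale. Put

$$\Phi_m(w)=\inf_{R>0}\Big\{R+m\sum_{j\le m}\min\Big(\frac{w_j^2}{R},\frac{w_j}{\sqrt R}\Big)\Big\}+\sum_{j}\min\Big(1,\frac mj\Big)w_j\ .\tag{1}$$

The polynomial-time algorithm Spectral KAARCh (SKAARCh) has regret $O(1+\Phi_m(w))$ for all experts and all scales at once (Theorem 3). For every $m$ and $w$, no strategy can guarantee a smaller order than $\min\{T,\Phi_m(w)\}$ (Theorem 5). One consequence is that $\sqrt s$ in [1] can be replaced by $\sum_js_j/j$, where $s_j$ are the singular values of $(D_2,\dots,D_T)$, and that this is optimal.

The second improvement concerns experts $u_t=\sum_i\alpha_i(t)v_i$ built from unknown unit rules $v_i$, which may be numerous and need not be orthogonal. Up to logarithms, Dictionary KAARCh (DKAARCh) pays a static regret for each rule plus $T^{1/3}P^{2/3}$, where $P$ is the total variation of all the coefficients (Theorem 4). The tracking term contains neither the dimension nor the number of rules.

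The closest earlier results are those of Herbster, Pasteris and Tse [13], who switch among a few recurring RKHS classifiers with square-root regret, and of Jacobsen et al. [14], who measure the expert by a kernel on time fixed in advance. Several tools are borrowed. Learning a shared operator to obtain trace-norm bounds comes from multi-task learning [15, 16], and our update of the operator adapts the barrier method of [17]. Haar wavelets are used for changing predictors in [18], and unbiased random substitutes for the expert in [10]. The sampling of rules is Maurey's method [19].

Unlike KAARCh, our algorithms need $T$ and bounds on the outcomes and the kernel. DKAARCh is not computationally efficient. Optimality refers to the worst bounded kernel, and particular kernels may allow less regret.

## 2 Background

A prime denotes a transpose or adjoint, and $\circ$ the entrywise product. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. All constants in $O(\cdot)$ are absolute. For $\mathbf A,\mathbf B\succeq0$ we use freely that $\ln\det(\mathbf I+\mathbf A)\le\operatorname{tr}\mathbf A$ and $\det(\mathbf I+\mathbf A+\mathbf B)\le\det(\mathbf I+\mathbf A)\det(\mathbf I+\mathbf B)$.

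### 2.1 Protocol and Loss

Signals come from a set $X$ with a kernel $k$, RKHS $F$ and feature map $\phi$. Write $\phi_t=\phi(\mathbf x_t)$ and $\mathbf K=(k(\mathbf x_s,\mathbf x_t))_{s,t}$. A strategy $S$ with predictions $\gamma_t$ has loss $\mathrm L_T(S)=\sum_t(y_t-\gamma_t)^2$.

We choose units in which $|y_t|\le1$ and $\sup_{\mathbf x}k(\mathbf x,\mathbf x)=1$. The general case reduces to this one by rescaling the outcomes and the kernel. We also take $T\ge2$ to be a power of two. This affects only constants, since a shorter sequence can be padded with $\phi_t=0$, $y_t=0$ and the expert continued by reflection in time.

### 2.2 Changing Predictors and Their Spectra

An expert $u=(u_1,\dots,u_T)\in F^T$ has loss $\mathrm L_T(u)=\sum_t(y_t-\langle u_t,\phi_t\rangle)^2$ and increments $D_1=u_1$, $D_t=u_t-u_{t-1}$. Let $\mathbf U,\mathbf D:\mathbb R^T\to F$ have columns $u_1,\dots,u_T$ and $0,D_2,\dots,D_T$ respectively.

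For $m\in\{1,2,4,\dots,T\}$, the *$m$-spectrum* of $u$ is the nonincreasing sequence $w$ of square roots of the eigenvalues of
$$\mathbf U\mathbf U'+(T/m)^2\,\mathbf D\mathbf D'\ ,$$
padded with zeros. It has at most $T$ nonzero terms. For $w\ne0$, define $R_m(w)$ as the unique positive solution of
$$R=m\sum_{j\le m}\min\big(w_j^2/R,\ w_j/\sqrt R\big)\ ,\tag{2}$$
and let $R_m(0)=0$. Put $N_m(w)=\sum_j\min(1,m/j)w_j$. The right-hand side of (2) decreases in $R$, so
$$R_m+N_m\le\Phi_m\le2R_m+N_m\ .$$

The Haar basis of $\mathbb R^T$ consists of the constant unit vector $h_0$ and the levels $n=1,2,4,\dots,T/2$. Level $n$ has one vector for each of $n$ equal intervals. This vector equals $\sqrt{n/T}$ on the first half of the interval, $-\sqrt{n/T}$ on the second half, and zero elsewhere.

### 2.3 The Aggregating Algorithm, KAAR and KAARCh

Given countably many strategies $S_i$ with weights $\pi_i$ summing to at most one, the AA [2] predicts in $[-1,1]$ and guarantees
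$$\mathrm L_T(\mathrm{AA})\le\mathrm L_T(S_i)+2\ln(1/\pi_i)\quad\text{for all }i\ .\tag{3}$$

Let $\mathbf G$ be the Gram matrix of vectors $\xi_1,\xi_2,\dots$ in a Hilbert space, and suppose its leading $t\times t$ corner is known on trial $t$. We write $\mathrm{KAAR}(\mathbf G)$ for the Kernel Aggregating Algorithm for Regression on these vectors, with regularisation parameter 1.

**Theorem 1 ([3]).** *The loss of $\mathrm{KAAR}(\mathbf G)$ is at most*
$$\min_v\Big\{\sum_t(y_t-\langle v,\xi_t\rangle)^2+\|v\|^2\Big\}+\ln\det(\mathbf I+\mathbf G)\ .$$

The minimum is the ridge regression value $\mathbf y'(\mathbf I+\mathbf G)^{-1}\mathbf y$.

Fix any $a_1,\dots,a_T>0$. KAARCh is $\mathrm{KAAR}(\bar{\mathbf K})$ with $\bar{\mathbf K}_{st}=k(\mathbf x_s,\mathbf x_t)\sum_{i\le\min(s,t)}1/a_i$.

**Theorem 2 ([1, Theorem 4]).** *For every expert, $\mathrm L_T(\mathrm{KAARCh})\le\mathrm L_T(u)+\mathcal B(D)$, where*
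$$\mathcal B(D)=\sum_ta_t\|D_t\|^2+\ln\det(\mathbf I+\bar{\mathbf K})\ .$$

## 3 Algorithms

SKAARCh merges strategies $S_{m,d}$ indexed by powers of two $1\le d\le m\le T$. The strategy $S_{m,d}$ cuts time into $m$ blocks of length $\ell=T/m$. It passes from one block to the next an operator that records the directions in which drift is expected. The lemmas we use are proved in the appendix.

### 3.1 SKAARCh: One Block

Number the trials of the block $1,\dots,\ell$, and let $H\succeq0$ be an operator on $F$ fixed before the block starts. Put
$$q_1=\frac1{2\ell},\qquad q_2=\dots=q_\ell=\frac1{2\ell^2},\qquad\Gamma_{st}=\sum_{i\le\min(s,t)}q_i\ .$$
Then $\operatorname{tr}\Gamma\le\ell\sum_tq_t\le1$. Let $\mathbf P_i$ be the orthogonal projector onto the vectors that are constant on each of $i$ equal intervals. Define matrices and prices by
$$\mathbf G_0=\frac1{8d}\big(\Gamma_{st}\langle\phi_s,H\phi_t\rangle\big)_{s,t},\quad p_0=\frac1d;\qquad\mathbf G_i=\mathbf P_i\circ\mathbf K,\quad p_i=i\quad(i=1,2,4,\dots,\ell)\ .$$
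There are $\nu=\log_2\ell+2$ indices. For a vector $\theta$ of nonnegative integers, write $\mathbf G_\theta=\sum_i\theta_i\mathbf G_i$ and $p(\theta)=\sum_i\theta_ip_i$.

Let $\Theta$ consist of all vectors of the form $\theta_i=\lfloor n_ib/(\nu p_i)\rfloor$, where $b\in\{0,1/d,2/d,\dots,\ell\}$ and the $n_i$ are nonnegative integers with sum at most $2\nu$. During the block, we predict by the AA over the strategies $\mathrm{KAAR}(\mathbf G_\theta)$, $\theta\in\Theta$, with weights
$$e^{-p(\theta)/2}\prod_i(1-e^{-p_i/2})\ .$$

After the block we compute a residual vector. Start at $\theta=0$, keep $\rho=(\mathbf I+\mathbf G_\theta)^{-1}\mathbf y$ up to date, and make the following moves one at a time until neither applies:

- if $\rho'\mathbf G_i\rho>20p_i$, increase $\theta_i$ by one;
- if $\theta_i\ge1$ and $\rho'\mathbf G_i\rho<4p_i$, decrease $\theta_i$ by one.

With the final $\rho$, set $z_i=\sqrt{q_i}\sum_{t=i}^{\ell}\rho_t\phi_t$ and $M=\sum_{i=1}^\ell z_iz_i'$.

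### 3.2 SKAARCh: Learning the Operator

Let $\kappa=d/(d+1)$. The strategy keeps a finite-rank operator $V$, which is reset to zero before blocks $1,d+1,2d+1,\dots$. Before each block it computes
$$B=(I-\kappa V)^{-1},\qquad\sigma=\operatorname{tr}(B^2-B),\qquad H=B+\frac{B^2}{1+\sigma/d}\ .\tag{4}$$
After the block it replaces $V$ by $\kappa V+M/320$.

SKAARCh is the AA with weight $1/2$ on KAARCh and weight $1/(8md)$ on $S_{m,d}$.

### 3.3 DKAARCh

A *description* consists of positive integers $j_0,j_1,j_2,j_4,\dots,j_{T/2}$ and a finite list of pairs $(\zeta,n)$. Here $\zeta$ is a nonzero integer combination of Haar vectors and $n\in\{1,\dots,T\}$. The *profiles* of the description are the following vectors $g\in\mathbb R^T$:
$$2^{j_0/2}h_0;\qquad(2^{j_m}/m)^{1/2}h\ \text{ for each }h\text{ of level }m;\qquad\zeta/\sqrt n\ \text{ for each listed pair}.$$
Its strategy is $\mathrm{KAAR}\big(\bar{\mathbf K}+\sum_g(gg')\circ\mathbf K\big)$.

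Let $|\zeta|$ denote the sum of the absolute Haar coefficients of $\zeta$. The list can be spelled in an alphabet of $3T$ letters (the signed Haar vectors and the values of $n$) as a word of length $L\le2\sum|\zeta|$. Give the description the weight
$$\tfrac14(6T)^{-L}\prod_i2^{-j_i}\ .$$
These weights sum to at most $1/2$. DKAARCh is the AA over these strategies and KAARCh, which has weight $1/2$.

## 4 Upper Bounds

### 4.1 SKAARCh Loss Upper Bound

**Theorem 3.** *There is an absolute constant $C$ such that, for every sequence of examples, every expert $u$, and every $m\in\{1,2,4,\dots,T\}$,*
$$\mathrm L_T(\mathrm{SKAARCh})\le\mathrm L_T(u)+\min\big\{\mathcal B(D)+2\ln2,\ C\,(1+\Phi_m(w))\big\}\ ,$$
*where $w$ is the $m$-spectrum of $u$. The algorithm uses a number of kernel evaluations and elementary real operations that is polynomial in $T$.*

*Proof.* The first bound follows from (3) and Theorem 2. For the second we analyse $S_{m,d}$.

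*Step 1: one block.* Assume for now that
$$H=\alpha I+W,\qquad0\le\alpha\le2,\qquad W\succeq0\text{ of finite rank},\qquad\operatorname{tr}W\le3d\ .\tag{5}$$
Then $\operatorname{tr}\mathbf G_0\le1$. For $i\ge1$, the matrix $\mathbf G_i$ has $i$ diagonal blocks, each of trace at most 1. Hence $\mathbf G_i\preceq\mathbf I$ for all $i$. By Lemma 1,
$$\ln\det(\mathbf I+\theta_0\mathbf G_0)\le\frac{\theta_0}{4d}+\sqrt{\frac{3\theta_0}{8}}\le\frac{\theta_0}d+\frac d8\ ,$$
and therefore $\ln\det(\mathbf I+\mathbf G_\theta)\le p(\theta)+d/8$.

Let $Q(\theta)=\mathbf y'(\mathbf I+\mathbf G_\theta)^{-1}\mathbf y$. By Lemma 2, each move in coordinate $i$ lowers $Q(\theta)+9p(\theta)$ by at least $p_i$. This quantity is nonnegative and starts at a value at most $\ell$. The search thus stops within $d\ell$ moves, at a vector $\theta$ with $p(\theta)\le\ell$.

Some $\hat\theta\in\Theta$ satisfies $\hat\theta\ge\theta$ coordinatewise and $p(\hat\theta)\le2p(\theta)$. Indeed, $0\in\Theta$, and for $\theta\ne0$ we take $b=p(\theta)$ and $n_i=\lceil\nu\theta_ip_i/b\rceil$. Also, $-\sum_i\ln(1-e^{-p_i/2})=O(d)$. By (3) and Theorem 1, the loss on the block is at most
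$$Q(\hat\theta)+2p(\hat\theta)+O(d)\le Q(\theta)+4p(\theta)+O(d)\ .$$
No decrease is possible at the final $\theta$, so
$$Q(\theta)+4p(\theta)\le Q(\theta)+\rho'\mathbf G_\theta\rho=2\rho'\mathbf y-\|\rho\|^2\ .\tag{6}$$
No increase is possible either, so $\rho'\mathbf G_i\rho\le20p_i$ for all $i$. For $i=0$ this says $\operatorname{tr}(HM)\le160$.

*Step 2: all blocks.* Apply Lemma 3 with $\Delta=M/320$. By induction, $\|V\|<1$ and the potential $\Psi(V)$ of that lemma is at most the number of blocks since the last reset. Thus (4) is well defined and (5) always holds.

At the end of a group of $d$ blocks, $V\succeq\kappa^d\sum M/320$, where the sum runs over the group and $\kappa^d\ge1/e$. Let $\mathbf Z$ have the vectors $z_i$ of all blocks as its columns. Summing over the $m/d$ groups gives
$$\|\mathbf Z\|^2\le320e\,m/d\ .\tag{7}$$

Concatenate the residual vectors, and let $\mathbf R$ have columns $\rho_t\phi_t$. Now let $\mathbf P_n$ act on $\mathbb R^T$. Summing $\rho'\mathbf G_{n/m}\rho\le20n/m$ over the blocks gives
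$$\|\mathbf R\mathbf P_n\|_2^2\le20n\qquad(n=m,2m,\dots,T)\ .\tag{8}$$
Finally, (6) and the inequality $2\rho y-\rho^2\le(y-f)^2+2\rho f$ give
$$\mathrm L_T(S_{m,d})-\mathrm L_T(u)\le2\langle\mathbf R,\mathbf U\rangle+O(md)\ ,\tag{9}$$
where $\langle\mathbf R,\mathbf U\rangle=\sum_t\rho_t\langle\phi_t,u_t\rangle$.

*Step 3: the large singular values.* Take any expert. In each block, with local numbering, put $e_1=u_1/\sqrt{q_1}$ and $e_t=D_t/\sqrt{q_t}$ for $t\ge2$. Collect these vectors in $\mathbf E$. Since $u_t=\sum_{i\le t}\sqrt{q_i}\,e_i$, we have $\langle\mathbf R,\mathbf U\rangle=\langle\mathbf Z,\mathbf E\rangle$. The identity
$$u_1=\frac1\ell\sum_{t=1}^\ell u_t-\sum_{t=2}^\ell\frac{\ell-t+1}{\ell}D_t$$
shows that $\mathbf E=\mathbf U\mathbf A_1+\ell\,\mathbf D\mathbf A_2$ for block-diagonal matrices $\mathbf A_1,\mathbf A_2$ of norm at most 2. Hence
$$\langle\mathbf R,\mathbf U\rangle\le2\|\mathbf Z\|\big(\|\mathbf U\|_1+\ell\|\mathbf D\|_1\big)\ .$$

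Fix $0\le r\le m$, and let $\Pi$ project onto the eigenvectors corresponding to the nonzero numbers among $w_1,\dots,w_r$. Applying the last inequality to the expert $(\Pi u_t)$ and using (7),
$$\langle\mathbf R,\Pi\mathbf U\rangle\le O\Big(\sqrt{m/d}\,\sum_{j\le r}w_j\Big)\ .\tag{10}$$

*Step 4: the remaining singular values.* Let $\widetilde{\mathbf U}=(I-\Pi)\mathbf U$ and $\widetilde{\mathbf D}=(I-\Pi)\mathbf D$. The $j$th singular values of $\widetilde{\mathbf U}$ and of $\ell\widetilde{\mathbf D}$ are at most $w_{r+j}$. Put $\tau_n^2=\sum_{j=r+1}^{r+n}w_j^2$. Then $\|\widetilde{\mathbf U}\mathbf P_m\|_2\le\tau_m$.

For a Haar vector $h$ of level $n$, we have $\widetilde{\mathbf U}h=\widetilde{\mathbf D}\hat h$ with $\hat h(t)=\sum_{s\ge t}h(s)$. The $n$ vectors $\hat h$ have disjoint supports and norms at most $T/n$. It follows that
$$\|\widetilde{\mathbf U}(\mathbf P_{2n}-\mathbf P_n)\|_2\le(m/n)\tau_n\ .$$
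Below, $n$ and $n'$ run over powers of two between $m$ and $T$. Expand $\mathbf I=\mathbf P_m+\sum_{n<T}(\mathbf P_{2n}-\mathbf P_n)$ and apply the Cauchy–Schwarz inequality with (8). This gives $\langle\mathbf R,\widetilde{\mathbf U}\rangle\le O(\sum_nm\tau_n/\sqrt n)$.

Let $\tau^2=\sum_{r<j\le m}w_j^2$. Since $r+n\le2n$ and $w$ is nonincreasing,
$$\tau_n\le\tau+\sum_{n'\le n}\sqrt{n'}\,w_{n'},\qquad mw_{n'}\le2\sum_{n'/2<j\le n'}\min(1,m/j)\,w_j\ .$$
Summing the geometric series in $n$ yields
$$\langle\mathbf R,\widetilde{\mathbf U}\rangle\le O\big(\sqrt m\,\tau+N_m(w)\big)\ .\tag{11}$$

*Step 5: choosing $d$ and $r$.* Passing from $S_{m,d}$ to SKAARCh costs $2\ln(8md)=O(md)$. Let $R=R_m(w)$, and let $r$ be the number of $j\le m$ with $w_j>\sqrt R$. By (2),
$$\sqrt m\,\tau\le R,\qquad m\sum_{j\le r}w_j\le R^{3/2}\ .$$

- If $R\le m$, then (2) forces $r=0$. Step 4 used only (8), which $S_{1,1}$ satisfies for every $n$. By (9) for that strategy, the regret is $O(1+R+N_m)$.
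- If $m<R\le m^2$, take the least power of two $d\ge R/m$. Then $md\le2R$, and (9)–(11) give $O(R+N_m)$.
- If $R>m^2$, take $d=r=m$ instead. Then (9)–(11) give $O(m^2+N_m)$.

In each case the regret is $O(1+\Phi_m(w))$.

As for the running time, $|\Theta|\le(d\ell+1)8^\nu$ is polynomial in $T$, and so is the length of each search. Every operator in (4) is a multiple of the identity plus an operator on the span of the past $\phi_t$. It can therefore be computed from the kernel matrix. ∎

### 4.2 DKAARCh Loss Upper Bound

The next bound takes the kernel into account. Let
$$\Lambda(\tau)=\sup\ln\det\Big(I+\sum_ib_i\,\phi(\mathbf v_i)\phi(\mathbf v_i)'\Big)\ ,$$
where the supremum is over finite families of $\mathbf v_i\in X$ and $b_i\ge0$ with $\sum b_i\le\tau$. Since $\ln\det$ is concave, so is $\Lambda$. Moreover, $\ln(1+\tau)\le\Lambda(\tau)\le\tau$. Thus $\Lambda$ is continuous, strictly increasing and subadditive. Define
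$$\psi(z)=\inf_{\tau>0}\{z^2/\tau+\Lambda(\tau)\}\le2z\ .$$
This is the worst-case bound of a tuned KAAR against a fixed rule of norm $z/\sqrt T$. Replacing $\tau$ by $\lambda\tau$ shows that $\psi(\lambda z)\le\lambda\psi(z)$ for $\lambda\ge1$, so $\psi$ is subadditive too.

**Theorem 4.** *Let $J=\log_2T$. Write an expert in any way as*
$$u_t=D_1^\circ+\dots+D_t^\circ+\sum_i\alpha_i(t)v_i\ ,$$
*with $D_t^\circ\in F$, finitely many unit vectors $v_i\in F$, and $\alpha_i\in\mathbb R^T$. Put $P=\sum_i\sum_{t\ge2}|\alpha_i(t)-\alpha_i(t-1)|$. Then*
$$\mathrm L_T(\mathrm{DKAARCh})\le\mathrm L_T(u)+\mathcal B(D^\circ)+26J\Big(1+\sum_i\psi(\|\alpha_i\|)+(J^2TP^2)^{1/3}\Big)\ .$$
*If there are no $v_i$, the last term can be replaced by $2\ln2$.*

*Proof.* The last claim follows from (3). For the rest, suppose a description has profiles $g$ with $\sum_i\alpha_i(t)v_i=\sum_gg(t)f_g$ for some $f_g\in F$. By Theorem 1 and (3), the regret is at most $\mathcal B(D^\circ)$ plus
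$$\sum_g\big(\|f_g\|^2+\Lambda(\|g\|^2)\big)+2\sum_i\ln2^{j_i}+4\ln(6T)\sum|\zeta|+2\ln4\ .\tag{12}$$
We choose a description at random and bound the mean of (12).

Discard any zero $\alpha_i$. Put $z_i=\|\alpha_i\|$, $\psi_i=\psi(z_i)$ and $R=1+\sum\psi_i+(J^2TP^2)^{1/3}$. The infimum defining $\psi_i$ is attained at some $\tau\ge z_i^2/\psi_i$, so $\Lambda(z_i^2/\psi_i)\le\psi_i$.

*Parameters for level $m$.* Let $b=R/m$, define $\tau$ by $\Lambda(\tau)=b$, and note that $b\le\tau\le be^b$. Choose $j_m\ge1$ with $\tau<2^{j_m}/m\le2\tau$. Set
$$\pi_i=\min(1,\psi_i/b),\qquad n_i=\lceil\psi_i/b\rceil\le m,\qquad\sigma_i=z_i^2/(\pi_i\psi_i)\ .$$
Then $\psi_i\le\pi_ibn_i\le2\psi_i$. By concavity, $\Lambda(\sigma_i)\le\psi_i/\pi_i$. In particular, $\sigma_i\le\tau$ whenever $\pi_i<1$.

Let $\beta_i$ be the projection of $\alpha_i$ onto level $m$, and put $\mu_i=|\beta_i|/\sqrt b$. A Haar coefficient of this level is at most $\frac12\sqrt{T/m}$ times the variation on its interval. Hence
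$$\mu:=\sum_i\mu_i\le\tfrac12P\sqrt{T/R}\le R/(2J)\ .$$

*Sampling.* Select each $i$ independently with probability $\pi_i$. If $i$ is selected, obtain $\zeta_i$ by rounding every Haar coefficient of $\beta_i/(\pi_i\sqrt b)$ to a neighbouring integer, independently and without bias. Otherwise let $\zeta_i=0$. Rounding a number $x$ in this way has variance at most $|x|$. Therefore
$$\mathbb E\zeta_i=\frac{\beta_i}{\sqrt b},\qquad\mathbb E|\zeta_i|=\mu_i,\qquad\mathbb E\|\zeta_i-\mathbb E\zeta_i\|^2\le\Big(\frac1{\pi_i}-1\Big)\frac{z_i^2}b+\mu_i\ .$$

List $(\zeta_i,n_i)$ whenever $\zeta_i\neq0$, and attach to its profile the rule $\sqrt{bn_i}\,v_i$. Given that $i$ is selected, the mean of $\|\zeta_i\|^2/n_i$ is at most $\sigma_i+\mu_i/\pi_i$. By Jensen's inequality, the mean contribution of this profile to the first sum in (12) is at most
$$\pi_i\big(bn_i+\Lambda(\sigma_i)+\mu_i/\pi_i\big)\le3\psi_i+\mu_i\ .$$

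*The remainder.* What is left of level $m$ is $\sum_iv_i(\beta_i-\sqrt b\,\zeta_i)'$. Its terms are independent and centred. Whatever the angles between the $v_i$, its mean squared Frobenius norm is therefore at most
$$\sum_{i:\,\pi_i<1}\sigma_i\psi_i+b\mu\le\tau(R+\mu)\ .$$
Expand the remainder in the $m$ profiles $(2^{j_m}/m)^{1/2}h$. The squared norms of the attached rules cost at most $R+\mu$ on average. The $\Lambda$ terms cost at most $m\Lambda(2\tau)\le2R$. Also, $2\ln2^{j_m}\le2\ln(2Re^b)\le4R$.

In total, level $m$ costs on average at most
$$10R+\mu(2+4\ln(6T))\le10R+12J\mu\le16R\ .$$

*The constant part.* This is $fh_0'$ with $\|f\|\le\sum z_i$, so $\psi(\|f\|)<R$. Let $\Lambda(\tau)=R$ and $\tau<2^{j_0}\le2\tau$. If $f\neq0$, the minimiser in $\psi(\|f\|)$ is smaller than $\tau$, so $\|f\|^2/\tau\le R$. As above, this part costs at most $R+2R+4R$.

There are $J$ levels, so the mean of (12) is at most $16JR+7R+2\ln4\le26JR$. ∎

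## 5 Lower Bounds

### 5.1 Every Spectrum

**Theorem 5.** *Let $X$ be the unit ball of $\mathbb R^T$ with the linear kernel. There is an absolute constant $c_0>0$ with the following property. For every $m\in\{1,2,4,\dots,T\}$, every $w_1\ge\dots\ge w_T\ge0$ and every strategy $S$, there are examples and an expert $u$, with $m$-spectrum termwise at most $w$, such that*
$$\mathrm L_T(S)-\mathrm L_T(u)\ge c_0\min\{T,\Phi_m(w)\}\ .$$

*Proof.* Assume $w\ne0$. The outcomes will be independent uniform signs, independent of the signals. Then $\mathbb E\,\mathrm L_T(S)\ge T$. If the expert, which may depend on all the examples, predicts $f_t$, the mean regret is at least $\mathbb E\sum_t(2y_tf_t-f_t^2)$.

The vectors $b_j(t)=\sqrt{2/(T+1)}\,\sin(\pi jt/(T+1))$ form an orthonormal basis of $\mathbb R^T$ and satisfy $b_j(t)^2\le2/T$. They diagonalise the quadratic form $\sum_{t=1}^{T+1}(\alpha(t)-\alpha(t-1))^2$, where $\alpha(0)=\alpha(T+1)=0$, with eigenvalues at most $(\pi j/T)^2$. For $\mathbf B=4\sum_j\max(1,j/m)\,b_jb_j'$ we get
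$$\mathbf U\mathbf U'+(T/m)^2\mathbf D\mathbf D'\preceq\mathbf U\mathbf B^2\mathbf U'\ .$$
It is thus enough to keep the singular values of $\mathbf U\mathbf B$ at most $w$.

*The term $N_m$.* Let $\mathbf x_t$ be the $t$th coordinate vector. Take $\mathbf U=\operatorname{diag}(\mathbf y)\mathbf M$ with
$$\mathbf M=\frac\varepsilon4\sum_j\min(1,m/j)\,w_j\,b_jb_j'\ ,$$
where $\varepsilon\le1$ is chosen so that $\operatorname{tr}\mathbf M=\min(N_m/4,T/2)$. The singular values of $\mathbf U\mathbf B$ are $\varepsilon w_j$. We have $f_t=y_t\mathbf M_{tt}$ and $0\le\mathbf M_{tt}\le2\operatorname{tr}\mathbf M/T\le1$. So the mean regret is at least $\operatorname{tr}\mathbf M$.

*The term $R_m$.* Let $R=\min(R_m,T)$. By (2) there are $\lambda_1,\dots,\lambda_m\ge0$ with
$$\sum_j\lambda_j=1,\qquad\lambda_j\le\min\big(mw_j^2/R^2,\ mw_j/R^{3/2}\big)\ .\tag{13}$$
Let $m_j=\max(m,\lceil R\lambda_j\rceil)\le T$, and let $\Pi_j$ project onto the span of $b_1,\dots,b_{m_j}$.

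Draw $\xi_1,\dots,\xi_m\in\{\pm1\}^T$ uniformly, independently of each other and of $\mathbf y$. For $j\le m$, let the $j$th coordinate of $\mathbf x_t$ be $\sqrt{\lambda_j}\,y_t\xi_j(t)$, and let the $j$th row of $\mathbf U^0$ be $(R\sqrt{\lambda_j}/m_j)\,\xi_j'\Pi_j$. All other coordinates and rows are zero. The signals are unit vectors independent of the outcomes. The predictions of $\mathbf U^0$ satisfy
$$y_tf_t^0=R\sum_j\frac{\lambda_j}{m_j}\,\xi_j(t)\,(\Pi_j\xi_j)(t)\ .$$

The variable $\xi_j(t)(\Pi_j\xi_j)(t)$ has mean and second moment both equal to $(\Pi_j)_{tt}\le2m_j/T$. By independence over $j$,
$$\mathbb E\sum_t(f_t^0)^2\le\frac{4R^2}T+R^2\sum_j\frac{\lambda_j^2}{m_j}\le5R\ .$$
The sum $Z=\sum_ty_tf_t^0=R\sum_j\lambda_j\|\Pi_j\xi_j\|^2/m_j$ has mean $R$. Since $\mathbb E\|\Pi_j\xi_j\|^4\le3m_j^2$, we also have $\mathbb EZ^2\le3R^2$.

Row $j$ of $\mathbf U^0\mathbf B$ equals $\omega_j\xi_j'\mathbf C_j$, where
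$$\omega_j=\frac{4R\sqrt{\lambda_jm_j}}m,\qquad\mathbf C_j=\frac{m}{4m_j^{3/2}}\Pi_j\mathbf B,\qquad\mathbf C_j^2\preceq\frac{\Pi_j}{m_j}\ .$$
Either $m_j=m$ or $m_j\le2R\lambda_j$, and in both cases (13) gives $\omega_j\le6w_j$. By Lemma 4, with probability at least $11/12$ the matrix with rows $\xi_j'\mathbf C_j$ has norm at most 10. Take $\mathbf U=\mathbf U^0/60$ on this event and $\mathbf U=0$ otherwise. The spectrum is then always at most $w$. By the Cauchy–Schwarz inequality, the mean regret is at least
$$\frac2{60}\Big(R-\sqrt{3R^2/12}\Big)-\frac{5R}{3600}\ge\frac R{66}\ .$$
Since $\Phi_m\le2R_m+N_m$, the better of the two constructions proves the theorem. ∎

SKAARCh never loses more than $4T$. Theorems 3 and 5 therefore determine the minimax regret of every class defined by a downward closed set of $m$-spectra, up to an absolute factor and an additive constant. Such classes include the ball of every symmetric norm of the spectrum.

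### 5.2 Bounds That Ignore Directions

**Proposition 1.** *Let $T=m\ell$ with $\ell\ge2$, and let $0<\varepsilon\le1$. There are signals and an expert with $\|u_t\|\le\varepsilon\sqrt\ell$ and*
$$\Phi_m(w)=O\big(\varepsilon T/\sqrt m+(\varepsilon T\sqrt m)^{2/3}\big)$$
*at which every valid regret bound that depends only on the signals and the norms $\|u_t\|$, $\|D_t\|$ is at least $\varepsilon T/2$.*

*Proof.* In each of $m$ blocks, present the coordinate vectors of $\mathbb R^\ell$ in order. If $\mathbf y\in\{\pm1\}^\ell$ lists the outcomes of a block, let the expert use $\varepsilon\sin(\pi i/\ell)\,\mathbf y$ on the $i$th trial of that block. Its total loss is at most $T-\varepsilon T/2$.

The expert vanishes at the end of each block, so the norms $\|u_t\|$ and $\|D_t\|$ do not depend on the outcomes. A bound of the stated kind thus takes one value on all these experts. Independent uniform outcomes show that this value is at least $\varepsilon T/2$.

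Now let the blocks have the same $\mathbf y$ up to sign. The $m$-spectrum has a single nonzero term, $w_1=O(\varepsilon T/\sqrt m)$, and $\Phi_m(w)\le2(mw_1)^{2/3}+w_1$. ∎

With $m=T^{2/5}$ and $\varepsilon=1$, SKAARCh has regret $O(T^{4/5})$, whereas the bound of Theorem 2 is at least $T/2$ for every choice of the $a_t$. With $m=T^{1/4}$ and $\varepsilon=T^{-3/8}$, the expert stays in the unit ball. SKAARCh then has regret $O(\sqrt T)$, whereas Euclidean path-length bounds, including those of [7, 11], are at least $T^{5/8}/2$.

## 6 Discussion

We first return to the setting of [1, Corollary 2], where only the increments are restricted.

**Corollary 1.** *Suppose $\|D_1\|\le d_1$ and the singular values of $\mathbf D$ are at most $s_1\ge\dots\ge s_T$. Then*
$$\mathrm L_T(\mathrm{SKAARCh})\le\mathrm L_T(u)+O\Big(1+d_1\sqrt T+T\sum_j\frac{s_j}j\Big)\ .$$
*If $d_1\ge s_1$, then for the kernel of Theorem 5 every strategy has worst-case regret of order at least $\min\{T,\ d_1\sqrt T+T\sum_js_j/j\}$ on this class.*

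*Proof.* We have $\mathbf U=D_1\mathbf 1'+\mathbf D\mathbf L$, where $\mathbf L$ is a triangular matrix of ones and $\|\mathbf L\|\le T$. Hence
$$\mathbf U\mathbf U'+T^2\mathbf D\mathbf D'\preceq2TD_1D_1'+3T^2\mathbf D\mathbf D'\ .$$
So the 1-spectrum satisfies $w_1\le\sqrt{2T}d_1+\sqrt3\,Ts_1$ and $w_{j+1}\le\sqrt3\,Ts_j$. Now use $\Phi_1(w)\le2w_1+\sum_jw_j/j$.

For the lower bound, repeat the first construction of Theorem 5 twice: once with $\mathbf M=\varepsilon\sum_j\frac{Ts_j}{\pi j}b_jb_j'$, and once with $\mathbf M=\varepsilon d_1\mathbf 1\mathbf 1'/\sqrt T$. In the first case the singular values of $(D_1,\dots,D_T)$ are at most $s_j$. In the second the expert is constant, with norm at most $d_1$. ∎

For fixed $d_1\ge s_1$, regret $o(T)$ for all bounded kernels is therefore attainable exactly when $\sum_js_j/j\to0$. The sufficient condition in [1] is $\sum_js_j^2\to0$, which is stronger.

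The gain can be large for experts of full rank. If the increments are mutually orthogonal and of length $T^{-1/2}$, Corollary 1 gives $O(\sqrt T\ln T)$. The corollary of [1] gives $O(T)$, and the bounds of [7, 11] give no better than $T^{3/4}$.

Other time scales take the size of the rules themselves into account.

**Corollary 2.** *For every expert,*
$$\mathrm L_T(\mathrm{SKAARCh})\le\mathrm L_T(u)+O\big(1+\|\mathbf U\|_1+(T\|\mathbf D\|_1)^{2/3}\big)\ .$$

*Proof.* The sum $A=\sum_jw_j$ is at most $\|\mathbf U\|_1+(T/m)\|\mathbf D\|_1$, and $\Phi_m\le2(mA)^{2/3}+A$. For $\mathbf U\ne0$, the ratio $T\|\mathbf D\|_1/\|\mathbf U\|_1$ is at most $2T$. Take $m$ within a factor of two of this ratio, or $m=1$ if the ratio is below one. ∎

Finally, we turn to Theorem 4. Take $D^\circ=0$ and $a_t=T^2$, so that $\mathcal B(0)\le1$. For every bounded kernel, the regret of DKAARCh is then
$$\widetilde O\Big(1+\sum_i\|\alpha_i\|+T^{1/3}P^{2/3}\Big)\ ,$$
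with the rules chosen in hindsight. Applied to the expert of Proposition 1, this reproduces both separations up to logarithms.

Theorem 4 also contains, for the square loss, the finite-dimensional rate of [11]. Let $\dim F=n$ and $\|u_t\|\le1$, so that $\psi(z)\le1+n\ln(1+z^2)$. Cut time into $m$ equal intervals and represent the expert as follows:

- $D_1$ is active throughout;
- each later $D_t$ is active from trial $t$ to the end of its interval;
- the sum of these later $D_t$ over an interval is active on all subsequent intervals.

Then $P\le3P_2$ and $\sum_i\psi(\|\alpha_i\|)\le\widetilde O(mn)+2P_2\sqrt{T/m}$. The best $m$ gives $\widetilde O(n+n^{1/3}T^{1/3}P_2^{2/3})$. This uses one particular representation of the expert, while Theorem 4 holds for all of them. We do not know whether its logarithms can be removed, or whether its bound can be attained in polynomial time.

## Appendix

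**Lemma 1.** *Let $W\succeq0$ have finite rank, let $\|\phi_t\|\le1$ and $q_t\ge0$ for $t\le\ell$, and let $\Gamma_{st}=\sum_{i\le\min(s,t)}q_i$. Then*
$$\ln\det\Big(\mathbf I+\big(\Gamma_{st}\langle\phi_s,W\phi_t\rangle\big)_{s,t}\Big)\le\Big(\ell\operatorname{tr}W\sum_tq_t\Big)^{1/2}\ .$$

*Proof.* Let $\xi_t$ be a Gaussian random walk started at zero whose $t$th step has covariance $q_tW$. The matrix under the determinant is the covariance matrix of $\eta_t=\langle\xi_t,\phi_t\rangle+\epsilon_t$, where the $\epsilon_t$ are independent standard normal variables. Let $C_t$ be the covariance of $\xi_t$ given $\eta_1,\dots,\eta_{t-1}$, and put $h_t=\langle\phi_t,C_t\phi_t\rangle$. The determinant is the product of the conditional variances $1+h_t$.

Conditioning on $\eta_t$ lowers the trace of $C_t$ by
$$\frac{\|C_t\phi_t\|^2}{1+h_t}\ge\frac{h_t^2}{1+h_t}\ge\ln^2(1+h_t)\ .$$
The steps of the walk add $\operatorname{tr}W\sum_tq_t$ to the trace in total, and the trace is never negative. So $\sum_t\ln^2(1+h_t)\le\operatorname{tr}W\sum_tq_t$, and the Cauchy–Schwarz inequality finishes the proof. ∎

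**Lemma 2.** *Let $\mathbf A\succeq\mathbf I$, $0\preceq\mathbf G\preceq\mathbf I$, $\rho=\mathbf A^{-1}\mathbf y$ and $g=\rho'\mathbf G\rho$. Then $\mathbf y'(\mathbf A+\mathbf G)^{-1}\mathbf y\le\mathbf y'\mathbf A^{-1}\mathbf y-g/2$. If $\mathbf A-\mathbf G\succeq\mathbf I$, then $\mathbf y'(\mathbf A-\mathbf G)^{-1}\mathbf y\le\mathbf y'\mathbf A^{-1}\mathbf y+2g$.*

*Proof.* Substituting $\mathbf y=(\mathbf A\pm\mathbf G)\rho\mp\mathbf G\rho$ gives
$$\mathbf y'(\mathbf A\pm\mathbf G)^{-1}\mathbf y=\mathbf y'\mathbf A^{-1}\mathbf y\mp g+\rho'\mathbf G(\mathbf A\pm\mathbf G)^{-1}\mathbf G\rho\ .$$
For the upper sign use $\mathbf G(\mathbf I+\mathbf G)^{-1}\mathbf G\preceq\mathbf G/2$. For the lower sign use $\mathbf G^2\preceq\mathbf G$. ∎

**Lemma 3.** *For a finite-rank $V\succeq0$ with $\|V\|<1$, put $\Psi(V)=\operatorname{tr}((I-V)^{-1}-I)$ and define $H$ by (4). If $\Psi(V)\le d$, then (5) holds. If $\Delta\succeq0$ has finite rank and $\operatorname{tr}(H\Delta)\le1/2$, then $V^+=\kappa V+\Delta$ satisfies $\|V^+\|<1$ and $\Psi(V^+)\le\Psi(V)+1$.*

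*Proof.* We have $\operatorname{tr}(B-I)=\Psi(\kappa V)\le\Psi(V)$ and $\operatorname{tr}(B^2-I)\le2\sigma$. This gives (5) with $\alpha=1+(1+\sigma/d)^{-1}$.

By convexity, for $0\le x<1$,
$$\frac1{1-x}-\frac1{1-\kappa x}\ge\frac{(1-\kappa)x}{(1-\kappa x)^2}=\frac1d\cdot\frac{\kappa x}{(1-\kappa x)^2}\ .$$
Summing over the eigenvalues of $V$ gives $\Psi(\kappa V)\le\Psi(V)-\sigma/d$.

The operator $A=B^{1/2}\Delta B^{1/2}$ has trace at most $1/2$, and $I-V^+=B^{-1/2}(I-A)B^{-1/2}$. Hence $\|V^+\|<1$ and $(I-V^+)^{-1}\preceq B+2B\Delta B$. Finally, $2\operatorname{tr}(B^2\Delta)\le1+\sigma/d$, so $\Psi(V^+)\le\Psi(V)+1$. ∎

**Lemma 4.** *Let $\xi_1,\dots,\xi_m$ be independent uniform sign vectors. Let $\mathbf C_j$ be symmetric matrices with $\mathbf C_j^2\preceq\mathbf I/m$ and $\operatorname{tr}\mathbf C_j^2\le1$. With probability at least $11/12$, the matrix with rows $\xi_j'\mathbf C_j$ has norm at most 10.*

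*Proof.* Fix a unit vector $a\in\mathbb R^m$. Put $x=\sum_ja_j\mathbf C_j\xi_j$ and $\Sigma=\sum_ja_j^2\mathbf C_j^2$, so that $\Sigma\preceq\mathbf I/m$ and $\operatorname{tr}\Sigma\le1$. Let $g$ be an independent standard normal vector. Using $\cosh t\le e^{t^2/2}$,
$$\mathbb Ee^{m\|x\|^2/4}=\mathbb Ee^{\sqrt{m/2}\,g'x}\le\mathbb Ee^{mg'\Sigma g/4}=\det(\mathbf I-m\Sigma/2)^{-1/2}\le e^{m/2}\ .$$
Thus $\|x\|>5$ with probability at most $e^{-23m/4}$.

The unit sphere of $\mathbb R^m$ has a $1/2$-net of at most $5^m$ points. The norm of the matrix is at most twice the largest value of $\|x\|$ over this net. The lemma follows because $5^me^{-23m/4}<1/12$. ∎
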